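# Perfection for Clique Relaxations: The $k$-plex Perfect Graph Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is perfect exactly when every facet of its clique polytope is supported on an independent set. Balasundaram, Butenko, Hicks and Sachdeva asked for the corresponding theory for $k$-plexes, with co-$k$-plexes in place of independent sets. For every $k\ge2$, we list the graphs whose $k$-plex polytope is described by their co-$k$-plex inequalities and the variable bounds. For $k\ge3$ only $k$-plexes qualify. We therefore study a wider notion, and call a graph *$k$-plex perfect* if every facet of its $k$-plex polytope is supported on a co-$k$-plex. For $k\ge2$, each component of the complement of such a graph is a co-$k$-plex of the graph or has maximum degree at most $k^2-2$. Recognition takes polynomial time for $k\le2$. We prove that it is coNP-complete for every fixed $k\ge3$, and $\Pi_2^p$-complete, even for split graphs, when $k$ is part of the input. If only rank inequalities of co-$k$-plexes are allowed, recognition is coNP-complete for every fixed $k\ge4$. The case $k=3$ of this last version remains open.

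*keywords:* $k$-plex polytope; perfect graphs; clique relaxations; integral polyhedra; computational complexity

## 1 Introduction

The $k$-plex model of Seidman and Foster [1978] describes a cohesive group in which each member may be a stranger to at most $k-1$ others. Balasundaram et al. [2006] began the polyhedral study of this model. They showed that a $k$-plex has a small intersection with any *co-$k$-plex*, a vertex set inducing maximum degree at most $k-1$. The resulting cuts generalize the independent set inequalities of the maximum clique problem.

For cliques, it is known exactly when these cuts suffice. Together with nonnegativity, they describe the clique polytope if and only if the graph is perfect [Lovász, 1972, Chvátal, 1975]. Perfect graphs are characterized by the absence of odd holes and odd antiholes [Chudnovsky et al., 2006], and can be recognized in polynomial time [Chudnovsky et al., 2005]. Balasundaram et al. [2006] proposed studying the graphs for which the co-$k$-plex inequalities suffice, under the name *$k$-plex perfectness*.

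They also observed that their inequalities need not be tight when $k\ge3$. The question therefore has three natural readings: one may keep the inequalities as given, tighten their right-hand sides, or admit every valid inequality supported on a co-$k$-plex. The readings coincide for $k\le2$. Table 1 summarizes what we prove.

Table 1: Deciding whether co-$k$-plex cuts and variable bounds describe the $k$-plex polytope.

| Cuts allowed | $k=2$ | $k=3$ | Fixed $k\ge4$ |
|---|---|---|---|
| Original inequalities | explicit list | only $k$-plexes | only $k$-plexes |
| Rank inequalities | same list | open | coNP-complete |
| All inequalities supported on co-$k$-plexes | same list | coNP-complete | coNP-complete |

When $k$ is part of the input, the problem in the last row is $\Pi_2^p$-complete. This holds even for split graphs, all of which are perfect in the classical sense.

The answer to the question is thus largely negative. Unless NP = coNP, the coNP-complete cases admit no structure theorem that supplies short, efficiently checkable certificates of perfection. Adding further cuts of small support does not remove the difficulty, because our imperfect instances for fixed $k$ have a facet involving a constant fraction of the vertices. On the positive side, we prove a structural restriction for all $k\ge2$. For fixed $k$, it yields a polynomial algorithm for finding a maximum weight $k$-plex in a $k$-plex perfect graph.

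The closest earlier work is that of McClosky and Hicks [2009], who studied the case $k=2$ in complementary form. Our list for $k=2$ overlaps with their work, and its two exceptional cycles correspond to ideal circulant matrices of Cornuéjols and Novick [1994]. We include a short proof of the list without claiming novelty for it. Dupont-Bouillard et al. [2024, 2025] study the case $k=2$ through contraction perfect graphs and extended formulations.

Recognizing integral polyhedra is coNP-complete in general [Papadimitriou and Yannakakis, 1990], and also for set covering systems [Ding et al., 2008]. Like Ding et al., we make fractional solutions correspond to constrained odd cycles. We encode satisfiability by forbidden pairs, following Gabow et al. [1976]. The additional difficulty here is to realize these constraints by the degree conditions of a single graph, while accounting for every co-$k$-plex cut.

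**Organization.** Section 2 gives the definitions and background. Section 3 proves the structural results. Section 4 establishes the complexity results, first for fixed $k$ and then for arbitrary $k$. Section 5 discusses the remaining questions.

## 2 Definitions, Notations, and Background

Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $H$ be its complement. The terms *$k$-plex* and *co-$k$-plex* always refer to $G$. Unless stated otherwise, **adjacency, degrees and the neighborhoods $N(v)$ and $N[v]$ refer to $H$**. A vertex *misses* another if the two are distinct and nonadjacent in $H$. With these conventions,

- $S$ is a $k$-plex if each vertex of $S$ has at most $k-1$ neighbors in $S$;
- $J$ is a co-$k$-plex if each vertex of $J$ misses at most $k-1$ vertices of $J$.

Both properties are inherited by subsets. A *circuit* consists of a vertex and $k$ of its neighbors. A set is a $k$-plex exactly when it contains no circuit. Every circuit is a co-$k$-plex, since each of its $k+1$ vertices has a neighbor in it.

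Write $x(U)=\sum_{v\in U}x_v$. Let $\omega_k(G)$ be the largest size of a $k$-plex, and let $P_k(G)$ be the convex hull of the characteristic vectors $\chi^S$ of the $k$-plexes. This polytope is full-dimensional. It is also down-closed: it contains every nonnegative vector dominated by one of its points.

The integer program of Balasundaram et al. [2006] has the constraints
$$x(N(v))\le (k-1)x_v+|N(v)|(1-x_v)\qquad \forall v\in V. \tag{1}$$
They proved that every co-$k$-plex $J$ gives the valid inequality
$$x(J)\le r_k, \tag{2}$$
where $r_k=2k-1$ for odd $k$ and $r_k=2k-2$ for even $k$. The *rank inequality* of a co-$k$-plex $J$ is
$$x(J)\le\omega_k(G[J]). \tag{3}$$
The *support* of an inequality is the set of vertices with nonzero coefficients. The *bounds* are the inequalities $0\le x_v\le1$.

**Definition 1** *The graph $G$ is*

1. *strictly $k$-plex perfect if the bounds and (2) describe $P_k(G)$;*
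2. *rank $k$-plex perfect if the bounds and (3) describe $P_k(G)$;*
3. *$k$-plex perfect if the support of every facet inequality of $P_k(G)$ is a co-$k$-plex.*

Each property implies the next. The projection of $P_k(G)$ onto the coordinates in $J$ is $P_k(G[J])$. Hence $G$ is $k$-plex perfect exactly when $P_k(G)$ equals
$$Q_k(G)=\{x\in\mathbb R^V:\ x|_J\in P_k(G[J])\text{ for every co-}k\text{-plex }J\}.$$

For $k\le2$ we have $r_k=k$, and every set of at most $k$ vertices is a $k$-plex. The bounds and (2) then describe $P_k(G[J])$ for every co-$k$-plex $J$, so the three properties coincide.

The polytope $P_k(G)$ is the product of the polytopes associated with the components of $H$. The second and third properties can therefore be checked one component at a time.

We will often substitute $y=\mathbf 1-x$. A 0–1 vector $y$ is a *cover* if $\mathbf 1-y$ represents a $k$-plex. We use two standard classes of totally unimodular matrices: 0–1 matrices whose ones are consecutive in every row, and incidence matrices of bipartite graphs with any number of additional unit or zero columns. Such systems, with integral right-hand sides and bounds, define integral polytopes [Schrijver, 1986].

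## 3 Polyhedral Study

### 3.1 Structure of $k$-plex Perfect Graphs

We begin with a local obstruction that has no counterpart for cliques.

**Lemma 1** *If $k\ge2$ and $G$ is $k$-plex perfect, then $N[v]$ is a co-$k$-plex for every vertex $v$.*

PROOF. Otherwise some $u\in N(v)$ misses a set $Y\subseteq N(v)$ of $k$ vertices. Put $U=Y\cup\{u\}$. Then $U$ is a $k$-plex, and $U\cup\{v\}$ is not a co-$k$-plex. Set $x_v=1$, set $x_w=1-1/k$ for $w\in U$, and set all other coordinates to zero.

A $k$-plex containing $v$ has at most $k-1$ vertices in $U$. Since $x_v=1$ and $x(U)=k-1/k>k-1$, we have $x\notin P_k(G)$.

However, setting any one nonzero coordinate of $x$ to zero gives a point of $P_k(G)$. For the coordinate $v$, this holds because $U$ is a $k$-plex. For a coordinate in $U$, the resulting point is an average of characteristic vectors of $k$-element sets. Every co-$k$-plex omits a vertex of $U\cup\{v\}$, so $x\in Q_k(G)$, a contradiction. $\square$

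**Lemma 2** *Let $k\ge2$, and suppose that every closed neighborhood is a co-$k$-plex. Then each component of $H$ containing a vertex of degree at least $k^2-1$ is a co-$k$-plex.*

PROOF. Let $v$ be such a vertex and put $U=N(v)$. Each vertex of $U$ misses at most $k-1$ vertices of $U$.

Let $z$ be at distance two from $v$, and let $u$ be a common neighbor. The vertex $z$ misses at most $k-1$ vertices of $N[u]$, one of which is $v$. Also, $|U\setminus N[u]|\le k-1$. Thus $z$ misses at most $2k-3$ vertices of $U$, and has at least $(k-1)^2+1$ neighbors in $U$.

Suppose that $z$ misses $k-1$ vertices of $U$. Together these miss at most $(k-1)^2$ vertices of $U$, so some neighbor $u'\in U$ of $z$ is adjacent to all of them. Counting $v$, the vertex $z$ then misses $k$ vertices of $N[u']$, which is impossible. Hence $z$ misses at most $k-2$ vertices of $U$.

No vertex is at distance three from $v$. Such a vertex would be adjacent to some $z$ as above, and would miss at least $(k-1)^2+1\ge k$ vertices of $N[z]$.

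Now suppose that $t_0$ misses $t_1,\dots,t_k$, all in this component. These $k+1$ vertices cannot all lie in $U$. Together they therefore miss at most $(k+1)(k-1)-1<|U|$ vertices of $U$. Choose $u\in U$ missed by none of them. Each $t_i$ is missed by another, so $u$ is distinct from all of them. Consequently they all belong to $N[u]$, a contradiction. $\square$

**Theorem 1** *Let $k\ge2$ and let $G$ be $k$-plex perfect. Each component of $H$ is a co-$k$-plex or has maximum degree at most $k^2-2$. For fixed $k$, a maximum weight $k$-plex of $G$ can be found in polynomial time.*

PROOF. The first assertion follows from Lemmas 1 and 2. We optimize over each component separately.

In a component that is a co-$k$-plex, every $k$-plex has at most $2k-1$ vertices, so all of them can be listed. In a component of maximum degree at most $k^2-2$, every co-$k$-plex has at most $k^2+k-2$ vertices. Listing these sets and the facets of their polytopes gives a description of $Q_k$ in polynomial time. Since $Q_k=P_k$, linear programming completes the algorithm. $\square$

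### 3.2 The Original Co-$k$-plex Inequalities

**Theorem 2**

1. *A graph is strictly 2-plex perfect if and only if each component of its complement is a path, a cycle of length 6 or 9, or a complete graph with a possibly empty matching removed.*
2. *For $k\ge3$, a graph is strictly $k$-plex perfect if and only if its entire vertex set is a $k$-plex.*

PROOF. We first prove part 2. If $V$ is a $k$-plex, then $P_k(G)$ is the unit cube. Otherwise there is a circuit. Its characteristic vector lies outside $P_k(G)$, but satisfies (2) because $k+1\le r_k$.

For part 1, recall that the three notions of perfection coincide. The co-2-plexes are the sets inducing a complete graph minus a matching in $H$, and components of this kind are perfect by definition. By Theorem 1, it remains to consider paths and cycles of length at least five.

In these graphs, $Q_2$ is defined by the bounds and the requirement that $y$ sum to at least one on every *window* of three consecutive vertices. For a path this system is totally unimodular. Consider a cycle of length $n$.

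If $3\nmid n$, the vector with all entries $1/3$ is feasible, whereas every cover has at least $\lceil n/3\rceil$ ones. Thus $Q_2\ne P_2$.

If $n=3m$ with $m\ge4$, concatenate three copies of $(0,\frac12,\frac12,\frac12)$ and $m-4$ copies of $(0,\frac12,\frac12)$. The result is feasible and has an odd number of entries $\frac12$. Every two cyclically successive such entries lie in a tight window. A cover occurring in a convex representation would have to alternate between zero and one on these entries, which is impossible.

Finally, let $n=3m$ with $m\in\{2,3\}$. By down-closure, it suffices to show that each vertex $y$ of the polyhedron defined by nonnegativity and the window inequalities is integral. Extend $y$ periodically and define $p_0=0$ and $p_{i+1}=p_i+y_i$. Then $p_{i+n}=p_i+\tau$, where $\tau\ge m$ is the sum of the entries of $y$.

Choose $n$ linearly independent tight constraints. Each reads $p_{i+3}-p_i=1$ or $p_{i+1}-p_i=0$, and defines an edge on $\mathbb Z_n$. These $n$ edges contain a cycle. Adding its equations with signs gives
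$$w\tau=a,\qquad wn=3a+b,\qquad |a|+|b|\le n,$$
where $a$ and $b$ are the signed numbers of edges of the two kinds and $w$ is an integer. Independence implies $w\ne0$, and we may take $w>0$. If $\tau$ is not an integer, then $w\ge2$, $a\ge wm+1$ and $b\le-3$. This gives $3m\ge2m+4$, a contradiction.

Thus $\tau$ is an integer. For $\theta\in[0,1)$, the numbers $\lfloor p_{i+1}+\theta\rfloor-\lfloor p_i+\theta\rfloor$ form a feasible periodic integer vector. The average of these vectors is $y$, so the vertex $y$ is integral. $\square$

## 4 Computational Complexity

Recognition takes polynomial time for $k=1$ by Chudnovsky et al. [2005], and for $k=2$ by Theorem 2. This section treats the other values of $k$.

### 4.1 Fixed $k$

**Theorem 3** *Fix $k\ge3$. Given a 3-CNF formula $\varphi$, one can construct in polynomial time a graph $G$ on $n$ vertices, whose complement has maximum degree at most $k+1$, with the following properties.*

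1. *If $\varphi$ is unsatisfiable, then $G$ is $k$-plex perfect. Moreover, $P_k(G)$ is described by the bounds and (3) when $k\ge4$, and by the bounds, (1) and (3) when $k=3$.*
2. *If $\varphi$ is satisfiable, then $P_k(G)$ has a facet whose support contains a clique of $G$ of size at least $\max\{k+1,\,n/(k+1)\}$. In particular, $G$ is not $k$-plex perfect.*

PROOF. We construct an auxiliary graph $\Gamma$ of maximum degree three, and then the complement $H$ of $G$.

**The auxiliary graph.** Suppose that $\varphi$ has $m$ clauses. For each clause take two paths $a_1a_2a_3$ and $b_1b_2b_3$. For $i=1,2,3$, join $a_i$ to $b_i$ by a path with $3m$ edges, called the *rung* of the $i$th literal. Join $b_1$ of each clause except the last to $a_1$ of the next clause. Subdivide every edge once, making the graph bipartite. Finally, join $b_1$ of the last clause to $a_1$ of the first by a *closing path* of odd length $L$, to be chosen below.

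For every two rungs carrying complementary literals, select one edge from each and call these edges a *conflict pair*. The rungs are long enough that no edge need be selected twice. A cycle is *admissible* if it is odd and does not contain both edges of any conflict pair.

Every odd cycle contains the closing path and a full rung of each clause. If it is admissible, the literals of these rungs are consistent and satisfy $\varphi$. Conversely, a satisfying assignment gives an admissible cycle using one true literal from each clause. Hence $\Gamma$ has an admissible cycle exactly when $\varphi$ is satisfiable.

**The graph $H$.** Put $c=1$ if $k=3$, and $c=2$ otherwise. Start with the vertices of $\Gamma$, which we call *nodes*, and no edges.

For each conflict pair $\{e,f\}$, add a *switch* $K=A_e\cup C\cup A_f$, whose three parts are disjoint and have sizes
$$|A_e|=2,\qquad |C|=c,\qquad |A_f|=k-c.$$
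Make $B_e=A_e\cup C$ and $B_f=A_f\cup C$ cliques of $H$, with no edges between $A_e$ and $A_f$. In each of $A_e$ and $A_f$, designate two *terminals*, one for each end of the corresponding edge.

For an unpaired edge of $\Gamma$, add a *connector* adjacent to its two end nodes. For a paired edge, add two connectors, each adjacent to one end node and its terminal. Nodes and terminals now have degree at most $k$. Attach pendant vertices until they have degree exactly $k$. The vertices in the sets $C$ have degree $k+1$, and all remaining vertices have degree less than $k$.

Let $n_0>k$ be the order of this graph when $L=1$, and choose odd $L\in\{n_0,n_0+1\}$. Then $n=n_0+k(L-1)\le(k+1)L$.

A 0–1 vector $y$ is a cover exactly when
$$y(N[v])\ge1\qquad\text{for every node or terminal }v, \tag{4}$$
and every switch satisfies
$$y(K)\ge2,\quad\text{or}\quad k=3\text{ and }y(C)=1. \tag{5}$$

Consider the linear system consisting of the bounds, (4), and the following inequalities for every switch:
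$$y(K)\ge2\qquad\text{if }k\ge4, \tag{6}$$
$$y(K)+y(C)\ge2,\qquad y(K\setminus\{w\})\ge1\quad\forall w\in K\setminus C\qquad\text{if }k=3. \tag{7}$$
All covers satisfy this system. Each switch is a co-$k$-plex, since it has $k+2$ vertices and induces minimum degree at least two. In the variables $x$, the first inequality of (7) is an instance of (1), supported on $K$. All other inequalities in (4), (6) and (7) are instances of (3).

**The unsatisfiable case.** Let $y$ satisfy the linear system. We construct a random cover with mean $y$, which proves part 1.

In every switch,
$$y(B_e)+y(B_f)=y(K)+y(C)\ge2. \tag{8}$$
The same inequality holds for any 0–1 vector satisfying (5). Call a paired edge $e$ *light* if $y(B_e)<1$. By (8), at most one edge in each conflict pair is light.

We claim that $y|_K$ is the mean of a random 0–1 vector $z$ that satisfies (5) and, for each edge $g$ of the pair,
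$$z(B_g)\le1\ \text{ if }g\text{ is light},\qquad z(B_g)\ge1\ \text{ otherwise}. \tag{9}$$
Order the vertices of $K$ as $A_e,C,A_f$. The sets $B_e$, $B_f$ and $K$ are then intervals. For $k\ge4$, the claim follows from total unimodularity of (6) and (9). For $k=3$ with neither edge light, it follows from total unimodularity of (9), whose 0–1 solutions satisfy (5).

It remains to consider $k=3$ with one light edge. By symmetry, let it be $e$. Put $\beta=y(B_e)$ and $A_f=\{w,w'\}$. Inequalities (7) give
$$y_w,\,y_{w'}\ge1-\beta,\qquad y_w+y_{w'}\ge2(1-\beta)+y(A_e). \tag{10}$$
Select at most one vertex of $B_e$, taking $j$ with probability $y_j$. If none is selected, select both $w$ and $w'$. If a vertex of $A_e$ is selected, select one of $w,w'$. By (10), this last choice can be randomized so that the overall probabilities of selecting $w$ and $w'$ are at most $y_w$ and $y_{w'}$. Raise them to these values by additional random selections. The resulting vector satisfies (5) and $z(B_e)\le1$. Inequality (8) then gives $z(B_f)\ge1$, proving the claim.

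We now combine the switches. Retain (4) only for nodes and for terminals of light edges. For each light edge $e$, replace the sum $y(B_e)$ by a single variable $\beta_e\in[0,1]$. The other variables of this reduced system are those outside the switches.

Each variable occurs in at most two retained rows. Regard the rows as vertices, and the variables occurring twice as edges. The resulting graph is obtained from $\Gamma$ by deleting the paired edges that are not light and subdividing each light edge twice. An odd cycle in it would give an admissible cycle of $\Gamma$. It is therefore bipartite, and the reduced system is totally unimodular.

Choose a random 0–1 solution of the reduced system with the given mean. On a switch with a light edge $e$, draw $z$ from the distribution in the claim, conditioned on $z(B_e)$ equaling the chosen value of $\beta_e$. This preserves its mean, because both are 0–1 variables with mean $y(B_e)$. On every other switch, draw $z$ without conditioning.

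The combined vector has mean $y$ and satisfies (5) and the retained rows of (4). It satisfies the other rows of (4) by (9). Thus it is a cover.

**The satisfiable case.** Let $Z$ be an admissible cycle. Let $R$ consist of its nodes and the terminals of its paired edges. Let $M$ consist of the connectors of its edges, together with one vertex of $A_e$ for each paired edge $e$ of $Z$. Define $y$ to be $\frac12$ on $M$, zero on the rest of $\bigcup_{v\in R}N[v]$, and one elsewhere.

Every node outside $Z$ has value one. So does every vertex of $A_e$, for each paired edge $e$ outside $Z$. Each switch has such an edge. Hence the coordinates equal to one already ensure (5) and all rows of (4) indexed outside $R$.

The rows indexed by $R$ are tight, and each contains exactly two vertices of $M$. These pairs form a cycle on $M$. Its length is odd, because each paired edge of $Z$ contributes three vertices to $M$ and each unpaired edge contributes one. A cover occurring in a convex representation of $y$ would have to alternate between zero and one around this cycle. Thus $\mathbf 1-y\notin P_k(G)$, and this point violates a facet inequality.

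If any one coordinate in $M$ is raised to one, the resulting vector is the midpoint of two covers, obtained by alternating along the remaining path. The support of the violated inequality must therefore contain all of $M$. In particular, it contains the $L$ connectors of the closing path, which form a clique of $G$. This proves part 2. $\square$

**Theorem 4** *Recognizing $k$-plex perfect graphs is coNP-complete for every fixed $k\ge3$. Recognizing rank $k$-plex perfect graphs is coNP-complete for every fixed $k\ge4$.*

PROOF. Hardness follows from Theorem 3. We give certificates for failure of either property.

A closed neighborhood that is not a co-$k$-plex is such a certificate, by Lemma 1. If there is none, apply Lemma 2 to an imperfect component. If its maximum degree is at most $k^2-2$, the relevant linear system can be written down in polynomial time, as in Theorem 1. Its integer points are exactly the $k$-plex vectors, because circuits are co-$k$-plexes. A nonintegral vertex therefore certifies failure.

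Otherwise the component is a co-$k$-plex, and only rank perfection can fail. A certificate is a facet that is defined by neither a bound nor a rank inequality. It can be checked against the polynomial-size list of all $k$-plexes in the component. $\square$

### 4.2 Arbitrary $k$

A graph is *split* if its vertices can be partitioned into a clique and an independent set. This property is preserved by complementation.

**Theorem 5** *Given $G$ and $k$, deciding whether $G$ is $k$-plex perfect is $\Pi_2^p$-complete, even when $G$ is split.*

PROOF. To certify imperfection, guess $n$ affinely independent $k$-plex vectors and an orientation of the hyperplane they span. Check that the support of the resulting inequality is not a co-$k$-plex, and verify universally that every $k$-plex satisfies it. Imperfection is thus in $\Sigma_2^p$.

For hardness we use the $\Pi_2^p$-complete problem of deciding whether $\forall s\,\exists t\,\varphi(s,t)$ is true, where $\varphi$ is a 3-CNF formula [Stockmeyer, 1976, Wrathall, 1976]. We may assume that there is at least one clause and that every clause contains an existential literal. Indeed, a clause without one is either a tautology or makes the sentence false.

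**The construction.** Take disjoint sets $A$ and $B$ of sizes two and four. For each literal $\ell$, take a further disjoint set $X_\ell$, of size one if $\ell$ is universal and size two if it is existential. Form a family $\mathcal R$ consisting of

- (a) $A\cup B\cup X_\ell\cup X_{\bar\ell}$ for each universal variable $\ell$;
- (b) $A\cup B\cup X_\ell$ for each existential literal $\ell$;
- (c) $A\cup X_\ell\cup X_{\bar\ell}$ and $B\cup X_\ell\cup X_{\bar\ell}$ for each existential variable $\ell$;
- (d) $A\cup X_{\bar\ell_1}\cup X_{\bar\ell_2}\cup X_{\bar\ell_3}$ for each clause $\ell_1\vee\ell_2\vee\ell_3$;
- (e) $A\cup B$.

Enlarge each set to size eight using new elements that belong to no other set. Sets of types (a) and (b) need no enlargement. Let $R^*=A\cup B\cup F$ be the enlarged set of type (e), and let $X$ be the union of all the sets.

The graph $H$ consists of the independent set $X$ and a clique $T$. For every $R\ne R^*$, put $|X|$ vertices in $T$ whose neighborhood in $X$ is $R$. Put one further vertex in $T$ whose neighborhood in $X$ is $R^*$. Set $k=|T|+7$.

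Vertices of $T$ have degree $k$, and vertices of $X$ have smaller degree. The circuits are therefore precisely the sets $T\cup R$ with $R\in\mathcal R$. Put $W=T\cup R^*$, and call a vertex set *tolerable* if it contains no circuit other than possibly $W$.

The set $V\setminus F$ is a co-$k$-plex. Indeed, a vertex of $X\setminus F$ has at least $|X|$ neighbors, so it misses fewer than $|T|$ vertices. A vertex of $T$ misses at most $|X|\le|T|$ vertices.

Vertices of $F$ have degree one. A co-$k$-plex meeting $F$ consequently has at most $k+1$ vertices, and is either a $k$-plex or the circuit $W$. It follows that
$$Q_k(G)=\operatorname{conv}\{\chi^S:S\text{ is tolerable}\}\ \cap\ \{x:x(W)\le k\}. \tag{11}$$

**A true sentence gives a perfect graph.** Let $x\in Q_k(G)$. Represent it as a convex combination of tolerable sets, minimizing the total weight of sets containing $W$. Suppose that a set $S\supseteq W$ has positive weight. Since $|W|=k+1$ and $x(W)\le k$, another set $S'$ of positive weight omits at least two vertices of $W$.

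We will find $k$-plexes $Z,Z'$ such that
$$\chi^Z+\chi^{Z'}\ge\chi^S+\chi^{S'}. \tag{12}$$
Deleting vertices makes (12) an equality. Transferring a small weight from $S,S'$ to $Z,Z'$ then contradicts minimality, and proves that $x\in P_k(G)$.

If $S'\cup\{z\}$ is tolerable for some $z\in W\setminus S'$, take $Z=S\setminus\{z\}$ and $Z'=S'\cup\{z\}$. Such a $z$ exists in each of the following cases. If $S'$ omits a vertex of $F$, take that vertex. If it omits a vertex of $T$, take any other omitted vertex of $W$. If it omits two vertices of $A$, or two of $B$, take one of them.

We may therefore assume that $W\setminus S'=\{\alpha,\beta\}$, with $\alpha\in A$ and $\beta\in B$. By (a) and (b), the set $S$ contains $X_\ell$ for at most one literal of each universal variable, and for no existential literal. Choose $s$ making true all universal literals $\ell$ with $X_\ell\subseteq S$. Then choose $t$ satisfying $\varphi(s,t)$.

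For every literal $\ell$ that is existential or false, choose $\xi_\ell\in X_\ell\setminus S$. Define
$$Z=V\setminus\bigl(\{\beta\}\cup\{\xi_\ell:\ell\text{ is false}\}\bigr),$$
$$Z'=V\setminus\bigl(\{\alpha\}\cup\{\xi_\ell:\ell\text{ is existential and true}\}\bigr).$$
Every member of $\mathcal R$ contains $B$ or the set $X_\ell$ of a false literal, so $Z$ is a $k$-plex. Every member contains $A$ or the set $X_\ell$ of a true existential literal, so $Z'$ is a $k$-plex. The two omitted sets are disjoint, and neither meets $S\cap S'$. Hence (12) holds.

**A false sentence gives an imperfect graph.** Fix $s$ for which $\varphi(s,\cdot)$ is unsatisfiable. Choose $\alpha\in A$, $\beta\in B$, and $\xi_\ell\in X_\ell$ for every literal. Let $U$ be $V$ with the elements $\xi_\ell$ of the false universal literals removed. Both
$$U\setminus\{\xi_\ell:\ell\text{ is existential}\}\qquad\text{and}\qquad U\setminus\{\alpha,\beta\}$$
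are tolerable. Their midpoint $x$ has $x(W)=k$, so $x\in Q_k(G)$ by (11).

Suppose that $x$ is a convex combination of $k$-plexes with positive weights. Each of them contains all vertices at which $x$ equals one. Because $W$ is a circuit, each contains at most one of $\alpha,\beta$. As $x_\alpha+x_\beta=1$, each contains exactly one.

Each therefore contains all of $A$ or all of $B$. By (c), it contains at most one of $\xi_\ell,\xi_{\bar\ell}$ for every existential variable. These two coordinates also sum to one, so it contains exactly one.

Take a $k$-plex in the combination that contains $\alpha$. Define $t$ by declaring an existential literal $\ell$ true when $\xi_\ell$ is present. This $k$-plex contains $T$, $A$, all elements added in the enlargement, and $X_\ell$ for every true literal. Since it contains no circuit arising from (d), the assignment $(s,t)$ satisfies every clause. This is a contradiction, so $x\notin P_k(G)$. $\square$

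## 5 Conclusion and Future Work

We have listed the graphs for which the original co-$k$-plex inequalities describe the $k$-plex polytope, for every $k\ge2$. When all inequalities supported on co-$k$-plexes are admitted, recognition is polynomial for $k\le2$, coNP-complete for each fixed $k\ge3$, and $\Pi_2^p$-complete for arbitrary $k$. For fixed $k$, efficient optimization thus carries over from perfect graphs. Efficient recognition fails from $k=3$ onward, unless P = NP.

We have not determined the complexity of recognizing rank 3-plex perfect graphs. Our switch for $k=3$ requires an inequality with a coefficient of two, so a different argument is needed. It would also be useful to identify graph classes in which $k$-plex perfection can be recognized efficiently, and to decide whether optimization over $k$-plex perfect graphs is fixed-parameter tractable in $k$.
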